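\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,text={6.0in,9.0in},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{On the exterior complex scaled Laplacian: a short proof of the eigenvalue condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the equation of Reps, Vanroose and bin Zubair for the eigenvalues of the one-dimensional Shortley-Weller Laplacian with a linearly complex stretched absorbing layer. The proof covers all grid sizes and all layer angles in $(0,\pi/2)$. Splitting one row of the matrix in two gives the characteristic polynomial, and one summation by parts excludes the singular cases. The equation has to be read with compatible branches of the arccosine and with one spurious root removed; both provisos are necessary. The same two identities locate the three ends of the pitchfork-shaped spectrum when the grid is refined at a fixed layer and mesh ratio. For a restricted range of mesh ratios they also enclose the spectrum in a rectangle.
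\end{abstract}

\section{Introduction}

Wave scattering is usually posed on an unbounded domain, and a computation needs a boundary through which waves can leave. Exterior complex scaling (ECS), due to Simon \cite{S79}, provides one by turning the outer part of the domain into the complex plane. Perfectly matched layers \cite{B94} can be described in the same way \cite{CW94}. The discrete Helmholtz operator is then no longer Hermitian, and the design of an iterative solver depends on knowing where its eigenvalues are.

Reps, Vanroose and bin Zubair \cite{RVZ} answered this question for a one-dimensional model. Their central result, Lemma~3.2 of that paper, identifies the eigenvalues with the solutions of a trigonometric equation. They use it to describe the three ends of a pitchfork-shaped spectrum (their Lemma~3.3), and they bound the spectrum separately with Gershgorin disks (their Lemma~3.1). The later papers \cite{ZRV,RV} quote the equation from \cite{RVZ}, and we know of no other proof of it. The argument in \cite{RVZ} solves the recurrence on each part of the grid, matches the two solutions, and transforms the remaining equation through a chain of equivalences. It leaves out the cases in which one of its divisions fails, such as an eigenvector that vanishes at the junction.

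Our aim is to replace this calculation by one observation. After scaling, the matrix row at the junction is the sum of a Neumann row for the left part and a Neumann row for the right part. A determinant is linear in each row, so the characteristic polynomial is a sum of two block triangular determinants, and their ratio gives the trigonometric equation. No eigenvector has to be computed. The cases left out in \cite{RVZ} are all excluded by one summation by parts.

The tools are classical. Characteristic functions of the form ``Dirichlet times Neumann plus Neumann times Dirichlet'' are familiar for graphs and strings joined at a vertex \cite{T08,PRT13}. Cutting a tridiagonal matrix in two underlies Cuppen's method \cite{C81}, and Chebyshev formulas for nearly Toeplitz tridiagonal matrices are found in \cite{KST99,BV13}. Summation by parts is the usual energy argument for difference schemes. Our contribution is their application to the ECS matrix.

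Section~\ref{sec:ECS} fixes the notation. Section~\ref{sec:NA} contains the whole proof of the eigenvalue condition, and shows why a branch convention and the removal of the root $4/h^2$ are needed. Section~\ref{sec:shape}, on which that proof does not depend, derives precise forms of the other two lemmas of \cite{RVZ}: the pitchfork in the limit of fine grids, and the bounds under a restriction on the mesh ratio.

\section{The exterior complex stretched grid}\label{sec:ECS}

Let $n,m\geq1$ and let $R_z\in\mathbb{C}$ satisfy $\Re(R_z)>1$ and $\Im(R_z)>0$. The ECS grid runs from $0$ to $1$ in $n$ steps of width $h=1/n$, and then from $1$ to $R_z$ in $m$ steps of width $h_\gamma=(R_z-1)/m$. We write
\[
N=n+m,\qquad \gamma=h_\gamma/h,\qquad \theta=\arg\gamma\in(0,\pi/2).
\]
The successive widths are $h_j=h$ for $0\leq j<n$ and $h_j=h_\gamma$ for $n\leq j<N$. With $u_0=u_N=0$, the Shortley-Weller formula \cite{SW38} defines the matrix $L_h$ by
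\begin{equation}\label{eq:SW}
(-L_hu)_j=\frac{2}{h_{j-1}+h_j}\left(\frac{u_j-u_{j-1}}{h_{j-1}}-\frac{u_{j+1}-u_j}{h_j}\right),\qquad 0<j<N.
\end{equation}
A constant wave number $k$ only shifts the spectrum by $-k^2$, so we study $-L_h$.

For $\lambda\in\mathbb{C}$ put
\[
s=1-\tfrac12\lambda h^2,\qquad t=1-\tfrac12\lambda h_\gamma^2,\qquad p=\tfrac12\arccos s,\qquad q=\tfrac12\arccos t .
\]
Then $\sin^2q=\lambda h_\gamma^2/4=\gamma^2\sin^2p$. We allow any branches for which
\begin{equation}\label{eq:branch}
\sin q=\gamma\sin p.
\end{equation}
Principal values qualify on a sector that contains the whole spectrum (Remark~\ref{rem:branch}).

The Chebyshev polynomials satisfy $T_k(\cos\varphi)=\cos k\varphi$ and $U_{k-1}(\cos\varphi)=\sin k\varphi/\sin\varphi$. The $k\times k$ tridiagonal matrix with rows $(-1,2x,-1)$ has determinant $U_k(x)$. If its first or its last diagonal entry is changed to $x$, the determinant becomes $T_k(x)$. Indeed, both determinants obey the Chebyshev recurrence $D_k=2xD_{k-1}-D_{k-2}$ with $D_0=1$, and $D_1$ is $2x$ or $x$ respectively.

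\section{Eigenvalues of the discretized operator}\label{sec:NA}

We first bound the spectrum and then determine it exactly.

\begin{lem}\label{lem:sector}
Every eigenvalue $\lambda$ of $-L_h$ is nonzero and satisfies $-2\theta<\arg\lambda<0$. In particular, neither $s$ nor $t$ is real.
\end{lem}

\begin{proof}
Let $u$ be an eigenvector. Multiplying \eqref{eq:SW} by $\frac12(h_{j-1}+h_j)\bar u_j$ and summing by parts gives
\[
\sum_{j=0}^{N-1}\frac{|u_{j+1}-u_j|^2}{h_j}=\lambda\sum_{j=0}^{N-1}h_j\,\frac{|u_j|^2+|u_{j+1}|^2}{2}.
\]
Let $a$ and $b$ be the sums of $|u_{j+1}-u_j|^2$ over $j<n$ and over $j\geq n$, and let $c$ and $d$ be the corresponding sums of $\frac12(|u_j|^2+|u_{j+1}|^2)$. All four are positive, since $u_1=0$ or $u_{N-1}=0$ would force $u=0$ through the three-term recurrence. Thus
\begin{equation}\label{eq:quot}
h^2\lambda=\frac{a+b/\gamma}{c+\gamma d},
\end{equation}
where the numerator has its argument in $(-\theta,0)$ and the denominator has its argument in $(0,\theta)$. This gives the sector. Since $2\theta<\pi$, neither $\lambda$ nor $\gamma^2\lambda$ is real.
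\end{proof}

\begin{thm}\label{thm:main}
Up to a nonzero constant factor, the characteristic polynomial of $-L_h$ is
\begin{equation}\label{eq:P}
P(\lambda)=h\,U_{n-1}(s)\,T_m(t)+h_\gamma\,T_n(s)\,U_{m-1}(t).
\end{equation}
With branches as in \eqref{eq:branch}, the eigenvalues of $-L_h$ are exactly the solutions $\lambda\neq4/h^2$ of
\begin{equation}\label{eq:F}
F(\lambda)\equiv\frac{\tan(2np)}{\tan(2mq)}+\frac{\cos p}{\cos q}=0 .
\end{equation}
\end{thm}

\begin{proof}
In $-L_h-\lambda I$, multiply the rows above row $n$ by $h^2$ and the rows below it by $h_\gamma^2$. They become $(-1,2s,-1)$ and $(-1,2t,-1)$. Multiply row $n$ by $\frac12hh_\gamma(h+h_\gamma)$. It becomes
\[
(-h_\gamma,\;h_\gamma s+ht,\;-h)=h\,(0,\,t,\,-1)+h_\gamma\,(-1,\,s,\,0).
\]
With $(0,t,-1)$ in row $n$ the matrix is block triangular, with determinant $U_{n-1}(s)T_m(t)$. With $(-1,s,0)$ in row $n$ it is block triangular, with determinant $T_n(s)U_{m-1}(t)$. Linearity in row $n$ gives \eqref{eq:P}.

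Now insert $s=\cos2p$ and $t=\cos2q$. By \eqref{eq:branch},
\begin{equation}\label{eq:PF}
P(\lambda)=\frac{h\cos(2np)\sin(2mq)}{\sin2p}\,F(\lambda)
\end{equation}
wherever $F$ is defined and $\sin2p\neq0$, that is, $\lambda\neq0,4/h^2$. As $F$ is not defined at $0$, every solution $\lambda\neq4/h^2$ of \eqref{eq:F} is an eigenvalue. Conversely, at an eigenvalue $p$ and $q$ are not real, by Lemma~\ref{lem:sector}. Hence none of the sines and cosines involved vanishes, and \eqref{eq:PF} gives $F(\lambda)=0$.
\end{proof}

Theorem~\ref{thm:main} is Lemma~3.2 of \cite{RVZ}, with two provisos that are not stated there. Neither can be dropped.

\begin{rem}[The spurious root]
At $\lambda=4/h^2$ we have $\cos p=\tan(2np)=0$, while $t=1-2\gamma^2$ is not real. So $F(4/h^2)=0$ on every grid, although $4/h^2$ is never an eigenvalue, by Lemma~\ref{lem:sector}.
\end{rem}

\begin{rem}[Branches]\label{rem:branch}
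With the principal arccosine, $\Re(p)\in(0,\pi/2]$ for $\lambda\notin(-\infty,0]$. Then $\Re(\sin p)>0$, so $\sin p$ is the principal square root of $\lambda h^2/4$. The same holds for $\sin q$ and $\lambda h_\gamma^2/4$. Principal values therefore satisfy \eqref{eq:branch} for $-\pi<\arg\lambda<\pi-2\theta$, a sector that contains all eigenvalues. Outside it they can produce false roots. For $n=m=1$ the only eigenvalue is $2/\gamma$. Yet at $\lambda=-2/\gamma$ principal values give $\sin q=-\gamma\sin p$, and $t=\gamma s$, so that $F(\lambda)=0$.
\end{rem}

\section{Shape of the spectrum}\label{sec:shape}

\subsection{Bounds}

The quotient \eqref{eq:quot} also takes the place of the Gershgorin disks.

\begin{lem}\label{lem:box}
If $1\leq|\gamma|^2\leq4\cos^2\theta-1$, then every eigenvalue $\lambda$ of $-L_h$ satisfies
\[
0<h^2\Re(\lambda)\leq4,\qquad \Im(4/\gamma^2)\leq h^2\Im(\lambda)<0 .
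\]
\end{lem}

\begin{proof}
The hypothesis forces $\theta\leq\pi/4$, so Lemma~\ref{lem:sector} gives the two strict inequalities. Put $r=|\gamma|$, and note that $a\leq4c$ and $b\leq4d$ in \eqref{eq:quot}. Since $\cos\theta>0$ and $r\geq1$,
\[
|a+b/\gamma|\leq4|c+d/\gamma|\leq4|c+\gamma d|,
\]
so $h^2|\lambda|\leq4$. Since $r+1/r\leq4\cos^2\theta/r$,
\begin{align*}
-h^2\Im(\lambda)\,|c+\gamma d|^2&=(rad+bc/r)\sin\theta+bd\sin2\theta\\
&\leq\frac{4\sin2\theta}{r^2}\left(2rcd\cos\theta+r^2d^2\right)\leq-\Im(4/\gamma^2)\,|c+\gamma d|^2.\qedhere
\end{align*}
\end{proof}

\begin{rem}[Comparison with the Gershgorin rectangle]
Lemma~3.1 of \cite{RVZ} is proved there for $\theta\leq\pi/6$. For these angles our hypothesis covers both stretchings used in that paper, $\gamma=e^{\imath\theta}$ and $\gamma=1+\imath\tan\theta$. Under our hypothesis their rectangle contains ours. It has the same bottom edge, a nonnegative top edge and a right edge of at least $4$. Its left edge is
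\[
\Re(1/\gamma^2)-\left|\frac1{2\gamma^2}+\frac1{\bar\gamma(1+\bar\gamma)}\right|\leq0,
\]
because each term inside the modulus has size at least $1/(2r^2)$ and argument in $[-2\theta,2\theta]$. Some restriction on $|\gamma|$ is unavoidable: for $n=m=1$ the eigenvalue $2/\gamma$ lies below the common bottom edge once $|\gamma|>4\cos\theta$.
\end{rem}

\subsection{The pitchfork}

Formula \eqref{eq:P} is a discrete version of the addition formula for the sine. Letting $h\to0$ in it locates the three ends of the spectrum.

\begin{lem}\label{lem:fork}
Fix $R_z$ and the ratio $m/n$, and hence $\gamma$. Fix $K>0$ such that none of $K$, $K|R_z-1|$, $K|R_z|$ is a multiple of $\pi$. For large $n$, the eigenvalues of $-L_h$ in the following three disks are simple, and there is exactly one for each integer $l$ in the stated range:
\begin{align*}
|\lambda-4/h^2|&<K^2:&\lambda&=\frac4{h^2}\sin^2\frac{l\pi}{2n}+\mathcal{O}(h),&0&<(n-l)\pi<K;\\
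|\lambda-4/h_\gamma^2|&<K^2:&\lambda&=\frac4{h_\gamma^2}\sin^2\frac{l\pi}{2m}+\mathcal{O}(h),&0&<(m-l)\pi<K|R_z-1|;\\
|\lambda|&<K^2:&\lambda&=\Big(\frac{l\pi}{R_z}\Big)^2+\mathcal{O}(h^2),&0&<l\pi<K|R_z|.
\end{align*}
The implied constants depend only on $R_z$, $\gamma$ and $K$.
\end{lem}

\begin{proof}
Let $(k,\eta)$ be $(n,h)$ or $(m,h_\gamma)$, so that $\ell=k\eta$ is fixed. For $|\kappa|\leq K$ we have $1-\frac12\kappa^2\eta^2=\cos\varphi$ with $\varphi=2\arcsin(\kappa\eta/2)=\kappa\eta(1+\mathcal{O}(h^2))$. Hence, uniformly in $\kappa$,
\begin{equation}\label{eq:lim}
T_k(1-\tfrac12\kappa^2\eta^2)=\cos\kappa\ell+\mathcal{O}(h^2),\qquad
\eta\,U_{k-1}(1-\tfrac12\kappa^2\eta^2)=\frac{\sin\kappa\ell}{\kappa}+\mathcal{O}(h^2).
\end{equation}
Moreover $U_{k-1}/T_k=T_k'/(kT_k)$ is the mean of $1/(x-x_j)$ over the zeros $x_j$ of $T_k$, which are real. So
\begin{equation}\label{eq:ratio}
|U_{k-1}(x)/T_k(x)|\leq1/|\Im(x)|\qquad(x\notin\mathbb{R}).
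\end{equation}

For $\lambda=4/h^2-\kappa^2$ we have $s=-(1-\frac12\kappa^2h^2)$, while $t$ tends to the nonreal number $1-2\gamma^2$. For $\lambda=4/h_\gamma^2-\kappa^2$ the roles are exchanged, and $s$ tends to $1-2/\gamma^2$. We apply \eqref{eq:lim}, \eqref{eq:ratio} and the parity of $T_k$ and $U_{k-1}$ in these two cases, and \eqref{eq:lim} with the addition formula for $\lambda=\kappa^2$. Then \eqref{eq:P} gives
\begin{align*}
(-1)^{n-1}P(4/h^2-\kappa^2)/T_m(t)&=\kappa^{-1}\sin\kappa+\mathcal{O}(h),\\
(-1)^{m-1}P(4/h_\gamma^2-\kappa^2)/T_n(s)&=\kappa^{-1}\sin(\kappa(R_z-1))+\mathcal{O}(h),\\
P(\kappa^2)&=\kappa^{-1}\sin(\kappa R_z)+\mathcal{O}(h^2).
\end{align*}
For large $n$ the left sides are holomorphic functions of $\kappa^2$ on $|\kappa^2|\leq K^2$. The main terms are $\kappa^{-1}\sin\kappa\ell$ with $\ell=1$, $R_z-1$, $R_z$. They are entire in $\kappa^2$, with simple zeros $(j\pi/\ell)^2$, $j\geq1$, none of which lies on the boundary circle. By Rouch\'e's theorem each left side has one simple zero within $\mathcal{O}(h)$ of each such zero in the disk (within $\mathcal{O}(h^2)$ in the third case), and no others. In the first two cases we finish with
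\[
\frac4{\eta^2}-\Big(\frac{j\pi}{\ell}\Big)^2=\frac4{\eta^2}\sin^2\frac{(k-j)\pi}{2k}+\mathcal{O}(h^2).\qedhere
\]
\end{proof}

The three main terms are the largest Dirichlet eigenvalues of the uniform grid on $[0,1]$, the largest ones of the uniform grid on $[1,R_z]$ and, up to $\mathcal{O}(h^2)$, the smallest ones of the uniform grid with $N$ steps on $[0,R_z]$. This is the description given in Lemma~3.3 of \cite{RVZ}. The formulas printed there have $\sin$ for $\sin^2$ and $4\gamma^2m^2$ for $4/h_\gamma^2$, which we read as misprints.

\begin{rem}[Further along the branches]
The first two approximations persist when only $\mu=h^2\lambda$ is close to $4$ or to $4/\gamma^2$. Let $\lambda$ be an eigenvalue with $|\mu-4|$ below a small constant that depends only on $\gamma$. Then $\Im(t)$ is bounded away from zero, and $P(\lambda)=0$ together with \eqref{eq:ratio} gives
\[
\tan(2np)=-\gamma\sin(2p)\,U_{m-1}(t)/T_m(t)=\mathcal{O}(|\sin2p|).
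\]
Since $\sin^22p=\mu(4-\mu)/4$ is small, $2p=l\pi/n+\mathcal{O}(|\sin2p|/n)$ for some integer $l$. Taylor's formula for $\mu=2-2\cos2p$ yields
\[
\mu=4\sin^2\frac{l\pi}{2n}+\mathcal{O}\Big(\frac{|\mu-4|}{n}\Big),
\]
with a constant that depends only on $\gamma$. The other branch follows by exchanging $(n,h,p)$ and $(m,h_\gamma,q)$.
\end{rem}

\section{Conclusions and outlook}

The eigenvalue condition of \cite{RVZ} follows from the linearity of a determinant in one row, and a summation by parts shows that no eigenvalue is lost at its singular points. The resulting polynomial also carries the multiplicities of the eigenvalues, which is what allows them to be counted at the three ends of the pitchfork.

We have not treated the point where the pitchfork splits, whose position is estimated in \cite{RV}, or the enclosure by a strip and a triangle that is conjectured in \cite{RVZ}. Both concern the zeros of the explicit polynomial \eqref{eq:P}, which may be a convenient starting point for them.

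\end{document}
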